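\documentclass[a4paper]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\eps{\varepsilon}
\newcommand\M{{\mathcal M}}
\newcommand\Six{{\mathcal S}}
\newcommand\B{{\mathcal B}}
\newcommand\X{{\mathcal X}}
\newcommand\cl{\mathop{\mbox{\sf cl}}}

\title{Sticky polymatroids: half-integer extensions suffice,
integer extensions do not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We exhibit an integer polymatroid on six elements which has a non-modular
pair of flats, although any two of its integer extensions have an integer
amalgam. Up to isomorphism it is the only such polymatroid on at most six
elements. In contrast, every finite polymatroid with a non-modular pair of
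flats has a one-point extension and an extension by at most 23 points which
have no amalgam. If the polymatroid is integer, both extensions can be chosen
half-integer.
\end{abstract}

\section{Introduction}

Two extensions of a polymatroid may or may not fit into a common extension,
called their amalgam. The polymatroid is \emph{sticky} when they always do.
This happens whenever all pairs of flats are modular, and according to the
\emph{sticky polymatroid conjecture} \cite{adhesive} it happens in no other
case. The model is the matroid conjecture of Poljak and Turz\'\i k
\cite{poljak-turzik}, who settled rank three. Work of Bachem and Kern
\cite{bachem}, completed by Bonin \cite{bonin}, reduced the matroid
conjecture to rank four. Hochst\"attler and Wilhelmi \cite{hoch-wilhelmi}
proved that a rank-4 matroid is sticky exactly when all its modular cuts are
principal, and that the matroid conjecture is equivalent to an embedding
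conjecture of Kantor. A proof of these two conjectures has been announced by
Shin \cite{shin}; it is not used here.

For polymatroids, Csirmaz \cite{convolution} showed that a non-principal
modular cut rules out stickiness, and asked whether the following is true.
\begin{itemize}
\item[$(*)$] \emph{If all modular cuts of a polymatroid are principal, then
all pairs of its flats are modular.}
\end{itemize}
In \cite{five} he verified $(*)$, and hence the conjecture, on at most five
elements, using the computer-generated list of extremal polymatroids.

Integer polymatroids lie between matroids and polymatroids, and have their
own version of the problem. Call an integer polymatroid
\emph{integer-sticky} if any two of its integer extensions have an integer
amalgam. We prove the following results, all without computer assistance.
\begin{itemize}
\item[a)] An integer polymatroid of rank at most four is integer-sticky if
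and only if all its modular cuts are principal (Theorem \ref{thm:rank4}).
\item[b)] Statement $(*)$ is false, and so is the sticky conjecture in the
class of integer polymatroids. Both fail for a rank-4 polymatroid $\Six$ on
six elements. On at most six elements, up to isomorphism, $(*)$ fails only
for the positive multiples of $\Six$, and the integer conjecture fails only
for $\Six$ (Theorem \ref{thm:six}).
\item[c)] On any finite ground set, a polymatroid with a non-modular pair of
flats has a one-point extension and an extension by at most 23 points which
have no amalgam. If the polymatroid is integer, their ranks can be taken from
$\frac12\mathbb Z$ (Theorem \ref{thm:half}).
\end{itemize}
Result c) strengthens the sticky polymatroid conjecture by bounding both the
size and the denominators of the two extensions. By b), the denominator 2 is
optimal. The matroid conjecture is not decided by these results, since $\Six$
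is not a matroid and the extensions in c) need not be integer.

\smallskip

Ground sets and lattices are finite throughout. Section \ref{sec:def} sets up
the notation and several ways to build extensions. Section \ref{sec:rank4}
treats rank at most four and defines $\Six$. The lemmas of Section
\ref{sec:lemmas} find a fixed configuration in every minimal counterexample
to $(*)$, and use it to construct two extensions without an amalgam. Results
b) and c) are deduced in Section \ref{sec:final}.

\section{Definitions}\label{sec:def}

A \emph{polymatroid} $\M=(f,M)$ consists of a ground set $M$ and a monotone
submodular real function $f$ on its subsets with $f(\emptyset)=0$. Its
\emph{rank} is $f(M)$, and it is \emph{integer} if $f$ takes integer values.
An \emph{extension by $E$} is a polymatroid on the disjoint union $M\cup E$
which restricts to $\M$. An \emph{amalgam} of extensions by disjoint sets
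$E_1$ and $E_2$ is a polymatroid on $M\cup E_1\cup E_2$ which restricts to
both.

\subsection{Flats and modular cuts}

The \emph{closure} $\cl(A)$ is the largest superset of $A$ with the same rank
as $A$, and the closed sets are the \emph{flats}. We order the flats by
\emph{reverse} inclusion, and denote the resulting lattice by $K$. The meet
of $x,y\in K$ is $\cl(x\cup y)$, written $xy$. Their join $x\vee y$ is the
set $x\cap y$. The top is $\top=\cl(\emptyset)$ and the bottom is $\bot=M$.
In lattice expressions, elements and subsets of the ground set stand for
their closures.

The \emph{dimension} of $x\in K$ is $d(x)=W-f(x)$, where the constant
$W=d(\top)$ can be chosen freely. The function $d$ is strictly increasing and
supermodular; the latter means that
$$
  s(x,y):=d(x)+d(y)-d(xy)\le d(x\vee y).
$$
The pair $(x,y)$ is \emph{modular} if equality holds. Without the word
``strictly'', increasing is meant in the weak sense. Every increasing
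supermodular function $d$ on a lattice satisfies
\begin{equation}\label{eq:diff}
  d(xy')-d(xy)\ \text{ is increasing in $x$ when $y\le y'$};
\end{equation}
for $x\le x'$ apply supermodularity to $xy'$ and $x'y$. In particular, $s$ is
increasing in both arguments.

A \emph{modular cut} is a non-empty downward closed set $I\subseteq K$ which
contains the join of each of its modular pairs. It is \emph{principal} if it
has a largest element.

For $t\in K$, the \emph{contraction} $\M/t$ has ground set $M\setminus t$ and
rank function $f(A\cup t)-f(t)$. Its lattice is the interval $K_t=[\bot,t]$
with the same dimensions. Modular cuts of $K_t$ are modular cuts of $K$ as
well.

\subsection{Extensions}

We use the same constant $W$ for $\M$ and its extensions. Taking closures
embeds $K$ in the lattice of any extension. The embedding preserves meets and
dimensions, but not necessarily joins. Note that $x\le y$ is equivalent to
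$d(xy)=d(x)$.

\begin{proposition}\label{prop:product}
Let $L$ be a lattice and $D$ be a real function on $K\times L$ with
$D(x,\top)=d(x)$. Suppose that
\begin{itemize}
\item[\upshape(i)] $D$ is increasing and supermodular in each variable
separately;
\item[\upshape(ii)] $D(x,y')-D(x,y)$ is increasing in $x$ when $y\le y'$.
\end{itemize}
Then for any $E\subseteq L$ there is an extension of $\M$ by $E$ in which
$d(xU)=D(x,\bigwedge U)$ for all $x\in K$ and $U\subseteq E$.
\end{proposition}
\begin{proof}
Let $x,x'\in K$ have join $\hat x$, and let $y,y'\in L$ have join $\hat y$.
Using first (i) and then (ii) in each line, we get
\begin{align*}
 D(x,y)-D(xx',y)&\le D(\hat x,\hat y)-D(x',\hat y),\\
 D(xx',y)-D(xx',yy')&\le D(x',\hat y)-D(x',y').
\end{align*}
The sum says that $D$ is supermodular on $K\times L$. The map
$A\cup U\mapsto(\cl(A),\bigwedge U)$ reverses order and takes unions to
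meets. Hence $W-D(\cl(A),\bigwedge U)$ is a rank function.
\end{proof}

A function $c$ on $K$ is a \emph{section} if it is increasing and
supermodular, and its \emph{excess} $e=d-c$ is non-negative and increasing.
By \eqref{eq:diff}, and by Proposition \ref{prop:product} with $|L|=2$, the
sections are exactly the functions $c(x)=d(xz)$ given by one-point extensions
with new element $z$. Here $e(x)=f(x\cup\{z\})-f(x)$ is the excess function
of \cite{five}. For each $y\in K$ the function $x\mapsto d(xy)$ is a section,
and convex combinations of sections are sections. As $c$ is increasing and
supermodular, for $x,y\le t$ we have
\begin{equation}\label{eq:excess}
  e(t)+e(xy)\le e(x)+e(y)+d(t)-s(x,y).
\end{equation}

The next fact appears in \cite{convolution}; we need the explicit formula.

\begin{proposition}\label{prop:lift}
An extension of $\M/t$ by $E$ with dimension function $d'$ lifts to an
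extension of $\M$ by $E$ in which $d(xU)=d'(xtU)$ for all $x\in K$ and
$\emptyset\ne U\subseteq E$. If two extensions of $\M/t$ have no amalgam,
then neither do their lifts.
\end{proposition}
\begin{proof}
Let $L$ consist of the subsets of $E$ under reverse inclusion. The function
$d'(xtU)$ satisfies (i) and (ii) of Proposition \ref{prop:product}. This
remains true when $d(x)-d(xt)$, which is non-negative and increasing, is
added to its values at $U=\emptyset$, making them $d(x)$. For the last
statement, contract $t$ in an amalgam of the lifts.
\end{proof}

In particular, if $c$ is a section of $K_t$, then $x\mapsto c(xt)$ is a
section of $K$. Sections of the proper intervals $K_t$ can also be glued
together.

\begin{proposition}\label{prop:glue}
Let $c_0$ be a function on $K\setminus\{\top\}$ which is a section of $K_t$
for every $t\ne\top$. Suppose $m\le W$, and
\begin{equation}\label{eq:bound}
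  c_0(x)+c_0(y)-c_0(xy)\le m \quad\text{for all } x,y\ne\top.
\end{equation}
Then $c(\top)=m$ and $c(x)=\max\{c_0(x),\,d(x)-W+m\}$ for $x\neq\top$ define
a section of $K$.
\end{proposition}
\begin{proof}
Put $\kappa=W-m$ and $c_0(\top)=m$, so that $c=\max\{c_0,d-\kappa\}$
everywhere. By \eqref{eq:bound}, $c_0$ is increasing and supermodular on $K$.
Thus $c$ is increasing, and $d-c=\min\{d-c_0,\kappa\}$ is non-negative and
increasing. Supermodularity of $c$ needs checking only when
$c(x)=d(x)-\kappa$ and $c(y)=c_0(y)$ with $y\ne\top$. In that case it follows
from
$$
 c_0(y)-c_0(xy)\le d(y)-d(xy)\le d(x\vee y)-d(x),
$$
where the first inequality holds as $c_0$ is a section of $K_y$.
\end{proof}

The following result is due to Csirmaz \cite{convolution}. Its V\'amos-type
obstruction goes back to \cite{poljak-turzik,bachem,bonin,hoch-wilhelmi}. We
include a proof in the present notation.

\begin{proposition}\label{prop:cut}
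A polymatroid with a non-principal modular cut has a one-point and a
two-point extension without an amalgam. If the polymatroid is integer, both
can be chosen integer.
\end{proposition}
\begin{proof}
Let $I$ be the cut, and take a minimal $t$ for which $I\cap K_t$ has no
largest element. By Proposition \ref{prop:lift} we may assume $t=\top$. Then
$\top\notin I$, and below each $x\ne\top$ there is a largest element
$x^\circ$ of $I$. Choose $W$ so that $d(\bot)=0$, and put
$$
  \mu=\max_{x\in I}d(x),\qquad m=\max_{x,y\in I}s(x,y).
$$
We have $\mu<m$ as $I$ has no largest element. We have $\eps:=W-m>0$ as no
modular pair in $I$ has join $\top$.

If $x\le y\ne\top$, then $x^\circ=xy^\circ$. Also
$(xy)^\circ=x^\circ y^\circ$ for all $x,y\ne\top$. Hence Proposition
\ref{prop:glue} applies to $c_0(x)=d(x^\circ)$ and $m$. The resulting section
$c$ agrees with $d$ on $I$. It gives the first extension, whose new element
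$z$ has dimension $m$ and is above all of $I$.

The second extension adds $u$ and $v$ with
\begin{align*}
  d(xu)&=d(xv)=c(x)-\mu,\\
  d(xuv)&=\max\{0,\,c(x)-\mu-\eps\}-\mu .
\end{align*}
These functions of $x$ are increasing and supermodular. The differences
\begin{align*}
  d(x)-d(xu)&=d(x)-c(x)+\mu,\\
  d(xu)-d(xuv)&=\min\{c(x),\,\mu+\eps\}
\end{align*}
are non-negative and increasing. The second is at most the first, since
either $c(x)=d(x)-\eps$ or $c(x)\le\mu$. Thus the extension exists by
Proposition \ref{prop:product}.

Pick $x,y\in I$ with $s(x,y)=m$. In an amalgam $xu$ and $yu$ are below $zu$,
so $d(zu)\ge s(xu,yu)=m-\mu$. The same holds for $v$, and therefore
$$
  d(uv)\ge d(zuv)\ge d(zu)+d(zv)-d(z)\ge m-2\mu.
$$
But $d(uv)=\max\{-\mu,\,m-2\mu-\eps\}<m-2\mu$.
\end{proof}

\section{Polymatroids of rank at most four}\label{sec:rank4}

For matroids and their matroid extensions, the rank-4 case of the next
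theorem was proved in \cite{hoch-wilhelmi}. As there, the amalgam we use is
the proper amalgam of \cite{oxley}.

\begin{theorem}\label{thm:rank4}
An integer polymatroid of rank at most four is integer-sticky if and only if
all its modular cuts are principal.
\end{theorem}
\begin{proof}
Necessity is Proposition \ref{prop:cut}. For sufficiency let $d(\bot)=0$, so
that $W\le4$. Take integer extensions by $E_1$ and $E_2$ with dimension
functions $d_1$ and $d_2$. For $x\in K$ and $U\subseteq E_1\cup E_2$ write
$U_i=U\cap E_i$, and put
\begin{align*}
  \varphi(x,U)&=d_1(xU_1)+d_2(xU_2)-d(x),\\
  D(x,U)&=\max\{\varphi(x',U): x'\in K,\ x'\le x\}.
\end{align*}
The function $D$ is integer, increasing in $x$ and decreasing in $U$. It
equals $d_i(xU)$ when $U\subseteq E_i$. Thus $W-D(\cl(A),U)$ is the rank of
$A\cup U$ in an integer amalgam, provided that
\begin{multline}\label{eq:amalgam}
  D(x,U)+D(y,V)\\ \le D(xy,U\cup V)+D(x\vee y,U\cap V).
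\end{multline}

Replace $x$ and $y$ by minimal elements at which the two maxima on the left
are attained. This keeps the left side and does not increase the right side.
So we may assume that $\varphi(x',U)<\varphi(x,U)$ for all $x'<x$, and
similarly for $y$ and $V$. It is now enough to prove \eqref{eq:amalgam} with
$\varphi$ in place of $D$.

Let $T=U\cap V$ and $\delta=d(x\vee y)-s(x,y)$. Writing $s_i$ for the
function $s$ of the $i$-th extension, we need $\Delta_1+\Delta_2\ge\delta$,
where
$$
  \Delta_i=d_i\big((x\vee y)T_i\big)-s_i(xU_i,yV_i).
$$
The function $c_i(t)=d_i(tT_i)-d_i(\bot T_i)$ is an integer section of $K$;
let $e_i$ be its excess. Since $s_i(xU_i,yV_i)\le s_i(xT_i,yT_i)$,
\begin{equation}\label{eq:Delta}
  \Delta_i\ge c_i(x\vee y)+c_i(xy)-c_i(x)-c_i(y)\ge0 .
\end{equation}
This settles the case $\delta=0$.

Suppose $\delta>0$. Then $x$ and $y$ are incomparable and $s(x,y)\le3$. The
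positive integers $d(x)-d(xy)$ and $d(y)-d(xy)$ have sum at most 3. By
symmetry assume $d(y)-d(xy)=1$; then $d(x)\le2$. By minimality and
\eqref{eq:diff},
\begin{align*}
  0&<\varphi(x,U)-\varphi(\bot,U)\le d(x)-e_1(x)-e_2(x),\\
  0&<\varphi(y,V)-\varphi(xy,V)
     \le 1-\textstyle\sum_i\big(e_i(y)-e_i(xy)\big).
\end{align*}
By the first line and integrality, one of the $e_i(x)$ is zero, say
$e_1(x)=0$. By the second line, $e_1(y)=e_1(xy)=0$. The zero set of $e_1$ is
a modular cut by \eqref{eq:excess}. It is principal, so it contains
$x\vee y$. Thus $c_1=d$ at all four arguments in \eqref{eq:Delta}, and
$\Delta_1\ge\delta$.
\end{proof}

Consider five symbols $p,q,q',r,r'$ and the six \emph{lines}
\begin{equation}\label{eq:lines}
\begin{gathered}
  \{p,q,q'\},\quad \{p,r,r'\},\\
  \{q,r\},\quad \{q',r'\},\quad \{q,r'\},\quad \{q',r\}.
\end{gathered}
\end{equation}
Any two symbols are on exactly one line. The ground set of $\Six$ is the set
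of these lines, and the rank of a non-empty set $A$ of lines is
$$
 f(A)=\begin{cases}
  2&\text{if $|A|=1$,}\\
  3&\text{if $|A|\ge2$ and the lines share a symbol,}\\
  4&\text{otherwise.}
 \end{cases}
$$

\begin{claim}\label{claim:six}
$\Six$ is a polymatroid with a non-modular pair of flats. All its modular
cuts are principal, and it is integer-sticky.
\end{claim}
\begin{proof}
Order the empty set, the single symbols, the lines and the set of all symbols
by inclusion. Give them dimensions $0$, $1$, $2$ and $4$, respectively. This
is a lattice with a strictly increasing supermodular function $d$. Each
element is a meet of lines, and $f(A)=4-d(\bigwedge A)$. Hence $\Six$ is a
polymatroid, and this lattice is its $K$. Two lines through the same symbol
have $s=3<4$, so they form a non-modular pair.

A modular cut containing two symbols contains their line, and all symbols on
that line. So the cut is principal if its symbols are collinear. Otherwise it
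contains three non-collinear symbols. Two of them are on one of the
three-element lines, and the third is off that line. It follows that the cut
contains $p$, and then all five symbols. Thus it contains the modular pair
$\{q,r\}$, $\{q',r'\}$ and its join $\top$, and is again principal. The last
statement follows from Theorem \ref{thm:rank4}.
\end{proof}

\section{Main lemmas}\label{sec:lemmas}

Call a polymatroid \emph{critical} if it has a non-modular pair of flats, and
every such pair has join $\top$. If $t$ is minimal among the joins of
non-modular pairs of a polymatroid, then the contraction by $t$ is critical.
In this section $\M$ is critical, and $\sigma$ is the smallest value of $s$
on a non-modular pair. Then $\sigma<W$, and
\begin{equation}\label{eq:small}
 s(x,y)<\sigma\ \Longrightarrow\ x\vee y\ne\top,\ d(x\vee y)=s(x,y).
\end{equation}

\subsection{Skew configurations}

For $t\ne\top$ the function $d$ is a strictly increasing valuation on $K_t$,
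so $K_t$ is a modular lattice. We use standard facts on finite modular
lattices \cite{birkhoff}. Such a lattice is complemented iff its top is a
join of atoms, iff its bottom is a meet of coatoms. In that case all its
intervals are complemented, and independent sets of atoms extend to bases.
Moreover, if $t$ and $q$ are atoms, $k$ is not the bottom, and
$t\le q\vee k$, then $t\le q\vee r$ for some atom $r\le k$. We refer to this
as the \emph{join property}.

For $x\ne\top$ let $x_*$ be the meet of $x$ and all its lower covers. An
interval $[y,x]$ is complemented exactly when $y\ge x_*$. We need two known
rules, see \cite{herrmann} for the second:
\begin{align}
  &y\vee x_*=x\ \Longrightarrow\ y=x,\label{eq:nak}\\
  &(x\vee y)_*=x_*\vee y_*\quad\text{if } x\vee y\ne\top.\label{eq:rad}
\end{align}
For \eqref{eq:nak}, if $y<x$ then some lower cover of $x$ is above both $y$
and $x_*$. For \eqref{eq:rad}, a lower cover of $x\vee y$ meets $x$ in $x$ or
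in a lower cover of $x$. So it is above $x_*$, and likewise above $y_*$.
Conversely, put $k=x_*\vee y_*$. The intervals $[k,k\vee x]\cong[kx,x]$ and
$[k,k\vee y]$ are complemented. Hence $x\vee y$ is a join of atoms of
$[k,x\vee y]$, and $k\ge(x\vee y)_*$.

Given $o\in K$, choose $W$ so that $d(o)=0$; this shifts $d$, $s$ and
$\sigma$ by the same constant. From now on an \emph{atom} is a cover of $o$
other than $\top$, and a \emph{basis} of $h$ is a basis of $[o,h]$. A
\emph{frame} over $o$ is a set $X$ of atoms with
$$
  \bigvee_{p\in X}p=\top,\qquad \sum_{p\in X}d(p)=\sigma,\qquad
  \bigvee_{p\in X}p_*=o.
$$

\begin{lemma}\label{lemma:frame}
There is a frame over some $o\in K$.
\end{lemma}
\begin{proof}
Choose $a,g$ with $a\vee g=\top$ and $s(a,g)=\sigma$, first making $d(a)$
maximal and then $g$ minimal. Neither is $\top$, as $\sigma<W$. Let $g'<g$
and $a'=a\vee g'$. By \eqref{eq:small} and the minimality of $g$ we have
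$a'\ne\top$. So $(a,g')$ is modular, and
$$
  d(a')-d(a)=d(g')-d(ag')\le d(a'g)-d(ag).
$$
Thus $s(a',g)\le\sigma$, with equality by \eqref{eq:small}. The choice of $a$
gives $a'=a$. This shows that $ag$ is the only lower cover of $g$, so
$g_*=ag$.

Put $o=a_*\vee g_*\le a$ and let $d(o)=0$. If $o=a$, then $a=g_*$ by
\eqref{eq:nak}, which would give $g=\top$. So $o<a$, $og=g_*$, and
$s(o,g)<\sigma$. Therefore $p=o\vee g$ is not $\top$, and it is an atom as
$[o,p]\cong[g_*,g]$. We have $a\vee p=\top$, $d(a)+d(p)=\sigma$, and
$a_*\vee p_*=o$ by \eqref{eq:rad}. The interval $[o,a]$ is complemented, and
any basis of $a$ together with $p$ is a frame.
\end{proof}

Fix such an $o$. Let $X$ be a frame, $p\in X$, and
$h=\bigvee(X\setminus\{p\})$. Repeated use of \eqref{eq:small} shows that
$h\ne\top$ and $d(h)\le\sigma-d(p)$. Equality holds because $h\vee p=\top$.
Thus $X\setminus\{p\}$ is a basis of $h$. We call $h$ the \emph{hyperplane
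opposite $p$}. By \eqref{eq:rad}, replacing $X\setminus\{p\}$ by any other
basis of $h$ gives a frame of the same size. Call this a \emph{basis change}.

A \emph{skew configuration} is a three-element frame $\{p,q,r\}$ together
with two further atoms $q'\le p\vee q$ and $r'\le p\vee r$ such that
$$
   (q\vee r)(q'\vee r')=o .
$$
It is a failure of the Veblen--Young axiom. The next proof adapts the
classical construction of a projective space as a cone over a hyperplane
\cite{veblen}.

\begin{lemma}\label{lemma:skew}
If all modular cuts of the critical polymatroid $\M$ are principal, then $\M$
has a skew configuration.
\end{lemma}
\begin{proof}
Suppose there is none, and take a frame $X$. We shall find a set
$\B\subseteq K\setminus\{\top\}$ which contains $X$ and is a union of
intervals $[o,h]$, such that for all $x,y\in\B$ either $x\vee y\in\B$, or
\begin{equation}\label{eq:alt}
  x\vee y=\top,\qquad x_*\vee y_*=o,\qquad s(x,y)\le\sigma .
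\end{equation}
If $|X|=2$, then $\B=X\cup\{o\}$ will do. Assume $|X|\ge3$ in the next two
steps.

\smallskip
\emph{Step 1: cones.}
For $p\in X$ with opposite hyperplane $h$, the \emph{cone with vertex $p$} is
the set of atoms which are below $p\vee q_1$ for some atom $q_1\le h$. We
show that it does not depend on the vertex.

Let $t\le p\vee q_1$ be in this cone. Take $q\in X\setminus\{p\}$ and put
$k=\bigvee(X\setminus\{p,q\})$. By the join property in $[o,h]$ there is an
atom $r\le k$ with $q_1\le q\vee r$. Changing the basis of $k$ keeps the
hyperplanes opposite $p$ and $q$, so we may assume $r\in X$. It is enough to
find an atom $p_1\le p\vee r$ with $t\le q\vee p_1$.

If $|X|\ge4$, then $p\vee q\vee r\ne\top$, and the join property gives $p_1$.
Let $|X|=3$. The existence of $p_1$ is clear if $t$ is below $p\vee q$,
$p\vee r$ or $q\vee r$. Otherwise $q_1\notin\{q,r\}$ and $t\notin\{p,q_1\}$.
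Basis changes show that $\{q_1,p,r\}$ and $\{q_1,t,q\}$ are frames. The first
of them does not form a skew configuration with $t$ and $q$. Hence some atom
$p_1$ is below both $p\vee r$ and $t\vee q$. As $p_1\ne q$, we get
$q\vee p_1=q\vee t$, as required.

\smallskip
\emph{Step 2: the set $\B$.}
Let $\X$ consist of the frames obtained from $X$ by sequences of basis
changes. A basis change keeps the cone with vertex at the opposite atom. So
by Step 1 all frames in $\X$ have the same cone $C$. Let $\B$ be the union of
the intervals $[o,h]$ over all hyperplanes $h$ of frames in $\X$; only these
hyperplanes are considered below. All atoms in $\B$ belong to $C$.

If $h$ is a hyperplane, $t\in C$ and $t\not\le h$, then any basis of $h$
together with $t$ is in $\X$. Indeed, let $h$ be opposite $p$, and let
$t\le p\vee q$ with an atom $q\le h$. Change the basis of $h$ to include $q$.
Since $t\vee q=p\vee q$, replacing $p$ by $t$ is a basis change in the
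hyperplane opposite a third atom of the frame. Finally change the basis of
$h$ to the desired one.

It follows that $x\vee t\in\B$ whenever $t\in C$ and $x\in\B$ is not a
hyperplane. To see this take a hyperplane $h>x$; we may assume $t\not\le h$.
Extend a basis of $x$ to a basis of $h$, delete one of the added atoms, and
adjoin $t$. The join of this set is a hyperplane above $x\vee t$.

Now let $x,y\in\B$ with $x\vee y\notin\B$, and join the atoms below $y$ to
$x$ one at a time. Just before leaving $\B$ we are at a hyperplane $h\ge x$,
and the next atom $t\le y$ is not below $h$. A basis of $h$ and $t$ form a
frame in $\X$. Hence $x\vee y=\top$, and by \eqref{eq:rad}
$$
   o=h_*\vee t_*\le x_*\vee y_*\le o .
$$
Any other atom $t'\le y$ is in $C$, so $t'\le t\vee q$ for an atom $q\le h$.
Here $q\le t\vee t'\le y$. Consequently $y=t\vee hy$, and
$s(x,y)\le s(h,y)=d(h)+d(t)=\sigma$. This proves \eqref{eq:alt}.

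\smallskip
\emph{Step 3: a non-principal cut.}
Let $I$ be the downward closure of $\B$ in $K$. For $x,y\in I$ the elements
$\bar x=x\vee o$ and $\bar y=y\vee o$ are in $\B$. If $x\vee y\notin I$, then
$\bar x$ and $\bar y$ satisfy \eqref{eq:alt}. By \eqref{eq:rad} we get
$x_*\vee y_*\vee o_*=o$, and then $o=x_*\vee y_*\le x\vee y$ by
\eqref{eq:nak}. Thus $x\vee y=\bar x\vee\bar y=\top$, while
$s(x,y)\le s(\bar x,\bar y)\le\sigma<W$. So $(x,y)$ is not modular.

Therefore $I$ is a modular cut. It contains $X$ but not $\bigvee X=\top$, so
it is not principal, a contradiction.
\end{proof}

In a skew configuration, basis changes show that any three of the five atoms
which are not collinear in \eqref{eq:lines} form a frame. The dimensions in
each frame add up to $\sigma$, so all five atoms have dimension
$\gamma=\sigma/3$, which we call the \emph{unit} of the configuration. The
joins of the six sets in \eqref{eq:lines} are the \emph{lines} of the
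configuration. They have dimension $2\gamma$, and any two of them have join
$\top$. Finally,
$$
   W\ge s(q\vee r,\,q'\vee r')=4\gamma .
$$

\subsection{Extensions without an amalgam}

\begin{lemma}\label{lemma:ext}
Let the critical polymatroid $\M$ have a skew configuration with unit
$\gamma$, where $d(o)=0$. Let $\gamma=\gamma_1+\gamma_2+\gamma_3$ with
$0\le\gamma_i\le\gamma/2$, and let $0<\lambda\le1$. Suppose that $\lambda=1$
or $W=4\gamma$. Then $\M$ has a one-point extension and a 23-point extension
without an amalgam. Their ranks lie in the additive group generated by the
$\gamma_i$, by $\lambda\gamma/2$, and by the values of $f$ and $\lambda f$.
\end{lemma}
\begin{proof}
Scale so that $\gamma=1$; then $W\ge4$. The statement about the ranks can be
read off from the formulas below. Put $a=p\vee q$ and $b=q\vee r$. Then
$ab=q$, $ar'=br'=o$, and $a_*\vee b_*=o$. For $x\in K$ define
\begin{gather*}
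  \pi(x)=d(xq)-d(xo),\\
  \alpha(x)=d(xa)-d(xq),\qquad \beta(x)=d(xb)-d(xq).
\end{gather*}
These functions are increasing by \eqref{eq:diff}. They take values in
$\{0,1\}$, since $K_a$ and $K_b$ are modular, $q$ covers $o$, and $a$ and $b$
cover $q$. We have
\begin{equation}\label{eq:three}
   \pi(x)\,\alpha(x)\,\beta(x)=0\quad\text{for } x\ne\top .
\end{equation}
Indeed, if all three factors are 1, then $xa\vee o=a$ and $xb\vee o=b$. By
\eqref{eq:rad}, $o=(xa)_*\vee(xb)_*\vee o_*$. Now \eqref{eq:nak} gives
$o\le x$, so $a,b\le x$ and $x=\top$.

\smallskip
\emph{Step 1: the one-point extension.}
For $x\ne\top$ let $c_0(x)=d(xo)+\theta(x)$, where
$$
  \theta=(\pi+\alpha+\beta+\pi\alpha+\pi\beta)/2 .
$$
If $t\ne\top$, then one of $\pi,\alpha,\beta$ vanishes on $K_t$ by
\eqref{eq:three}. If it is $\pi$, then $c_0(x)=(d(xa)+d(xb))/2$ on $K_t$,
which is a section. If it is $\beta$, then
$c_0(x)=\max\{d(xo),d(xa)-\frac12\}$ on $K_t$. This is a section too: apply
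Proposition \ref{prop:glue} in $K_a$ to $d(xo)$ with $m=\frac32$, and lift
the result. The case of $\alpha$ is symmetric.

We check \eqref{eq:bound} with $m=\frac52$. If
$\theta(x)+\theta(y)\le\frac52$, it follows from $s(xo,yo)\le d(o)=0$.
Otherwise $\theta(x)=\theta(y)=\frac32$, so $c_0(x)=d(xq)+\frac12$ and
$c_0(y)=d(yq)+\frac12$. As $c_0(xy)\ge d(xyq)-\frac12$, the left side of
\eqref{eq:bound} is at most $d(q)+\frac32=\frac52$.

Let $c$ be the section given by Proposition \ref{prop:glue}. The first
extension adds an element $z$ with section $(1-\lambda)d+\lambda c$. Since
$W\ge4$, its excess satisfies
\begin{equation}\label{eq:values}
\begin{gathered}
  e(q)=e(a)=e(b)=\lambda/2,\\
  e(r')=\lambda,\qquad e(\top)=\lambda(W-\tfrac52).
\end{gathered}
\end{equation}

\emph{Step 2: twenty elements above $q$.}
The second extension starts from an auxiliary lattice $L$ with a function
$\omega$. Their elements and values are as follows, where $1\le j\le4$ and
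$1\le i\le3$:
$$
\begin{array}{c|c|c|c|c|c}
 \bot&a_{ji},b_{ji},u_{ji}&v_{ji}&w_j&\bar a,\bar b,u_j&\top\\ \hline
 0&\gamma_i&2\gamma_i&\gamma_1+\gamma_2&1&2
\end{array}
$$
Between $\bot$ and $\top$ the order is generated by
\begin{gather*}
  a_{ji}<\bar a,\qquad b_{ji}<\bar b,\qquad a_{ji},b_{ji},u_{ji}<v_{ji},\\
  u_{j1},u_{j2}<w_j,\qquad w_j,u_{j3}<u_j .
\end{gather*}
Two incomparable elements have at most one common lower bound other than
$\bot$, so $L$ is a lattice. The function $\omega$ is increasing, and is at
most 1 below $\top$. Incomparable elements satisfy
$\omega(y)+\omega(y')\le\omega(y\vee y')$, as one sees by considering the
possible joins $\top,\bar a,\bar b,v_{ji},w_j,u_j$ and using
$\gamma_i\le\frac12$. Thus $\omega$ is supermodular.

For $x\in K$ let $\tau(x)\in L$ be $\bot$, $\bar a$, $\bar b$ or $\top$
according as $(\alpha(x),\beta(x))$ is $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$.
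The map $\tau$ is increasing. Put $D(x,\top)=d(x)$ and
\begin{equation}\label{eq:D}
   D(x,y)=d(xq)+\omega\big(y\,\tau(x)\big)\quad\text{for } y\ne\top .
\end{equation}
We verify the conditions of Proposition \ref{prop:product}.

For fixed $x$, the right side of \eqref{eq:D} is increasing and supermodular
in $y\in L$. Its value at $y=\top$ is $s(xa,xb)\le d(x)$, and raising it to
$d(x)$ keeps both properties.

For fixed $y\ne\top$, both terms of \eqref{eq:D} are increasing in $x$. If
$\tau(xx')=\tau(x)\tau(x')$, both satisfy the supermodular inequality for $x$
and $x'$. Otherwise, say, $\alpha(x)=\alpha(x')=1$ and $\alpha(xx')=0$. As
$d(xa)=d(xq)+\alpha(x)$ is supermodular, the first term satisfies the
inequality with slack at least 1. The second term is increasing with values
in $[0,1]$, so it violates the inequality by at most 1.

Condition (ii) for $y'\ne\top$ follows from \eqref{eq:diff} applied to
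$\omega$. For $y<y'=\top$ we need that $d(x)-d(xq)-\omega(y\,\tau(x))$ is
increasing. Let $x\le x'$. The case $\tau(x)=\tau(x')$ follows from
\eqref{eq:diff}. Otherwise, say, $\alpha$ grows by 1. Then
$d(x)-d(xq)=d(x)-d(xa)+\alpha(x)$ grows by at least 1, while the
$\omega$-term grows by at most 1.

Hence we can extend $\M$ by the set $E$ of the twenty elements $u_j$, $w_j$,
$v_{ji}$. By \eqref{eq:D}, every $g\in E$ satisfies $g\ge q$,
$d(g)=1+\omega(g)$, and $gr'=o$.

\smallskip
\emph{Step 3: three more elements.}
Each element is now added to the extension built so far, and $x$ ranges over
its lattice. Proposition \ref{prop:glue} with $c_0(x)=d(xr')$ and $m=W-1$
adds an element $h\ge r'$ with
$$
   d(xh)=\max\{d(xr'),\,d(x)-1\}.
$$
For $y_j=u_jh$ this gives
\begin{equation}\label{eq:y}
   d(xy_j)=\max\{d(xo),\,d(xu_j)-1\}.
\end{equation}
The five elements $r',y_1,\dots,y_4$ are below $h$ and have dimension 1, and
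any two of them meet in $o$.

Say that $x$ \emph{touches} one of these five elements, $y$, if
$d(xy)>d(xo)$. By \eqref{eq:diff} everything above $x$ then touches $y$ too.
If $g\in M$ and $g\ne\top$, then
$$
  d(gu_j)-d(go)=\pi(g)+\alpha(g)\beta(g)\le1
$$
by \eqref{eq:three}. So by \eqref{eq:y} such a $g$ touches no $y_j$. An
element $g\in E$ with first index $j$ does not touch $r'$. Nor does it touch
$y_k$ for $k\ne j$, since $d(gu_k)=1$. Every $x<h$ is below some
$g\in M\cup E$ with $g\neq\top$, so it touches at most one of the five
elements.

For $x<h$ put
$$
   c_0(x)=\max\{d(xr'),\,d(xy_1),\,d(xy_2)\}.
$$
Below any $t<h$ this agrees with a single one of the three functions, hence
it is a section there. Since $d(xo)\le c_0(x)\le d(xo)+1$, condition
\eqref{eq:bound} holds with $m=2$. Apply Proposition \ref{prop:glue} below
$h$, and lift. We obtain an element $\ell\le h$ with $d(\ell)=2$ and
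$$
   d(x\ell)=\max\{c_0(x),\,d(x)+3-W\}\quad\text{for } x<h .
$$
Thus $r',y_1,y_2\le\ell$. As $W\ge4$, $\ell$ touches neither $y_3$ nor $y_4$.
So in the new lattice every $x<h$ still touches at most one of $r',y_3,y_4$.
Repeating the construction with these three elements gives $\ell'\le h$ with
$d(\ell')=2$ and $r',y_3,y_4\le\ell'$. Moreover
$d(\ell\ell')=\max\{1,5-W\}=1$, so $\ell\ell'=r'$. The second extension is
the one by $E\cup\{h,\ell,\ell'\}$.

\smallskip
\emph{Step 4: there is no amalgam.}
On the lattice of an amalgam, $e(x)=d(x)-d(xz)$ is non-negative and
increasing, and satisfies \eqref{eq:excess} and \eqref{eq:values}. Apply
\eqref{eq:excess} successively to the following triples $(x,y,t)$:
\begin{gather*}
  (av_{ji},\,bv_{ji},\,v_{ji}),\qquad (w_jv_{j1},\,w_jv_{j2},\,w_j),\\
  (w_j,\,u_jv_{j3},\,u_j).
\end{gather*}
In each of them $xy=q$ and $s(x,y)=d(t)$ by \eqref{eq:D}. We find in turn
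that $e(v_{ji})$, $e(w_j)$ and $e(u_j)$ are at most $\lambda/2$. Hence
$$
   \eta:=\max\nolimits_j e(y_j)\le\lambda/2 .
$$
As $s(h,u_j)=W$, the triples $(h,u_j,\top)$ give
$$
   e(h)\ge\lambda(W-3)+\eta .
$$
The triples $(y_1,y_2,\ell)$ and $(y_3,y_4,\ell')$ give
$e(\ell),e(\ell')\le2\eta$. Finally, $(\ell,\ell',h)$ gives
$$
   e(h)+\lambda\le4\eta+W-4 .
$$
The last three displayed inequalities imply $\lambda/2\le(1-\lambda)(W-4)$.
The right side is zero by assumption, a contradiction.
\end{proof}

\section{Sticky and integer-sticky polymatroids}\label{sec:final}

\subsection{Polymatroids on an arbitrary ground set}

\begin{theorem}\label{thm:half}
Every polymatroid with a non-modular pair of flats has a one-point extension
and an extension by at most 23 points which have no amalgam. If the
polymatroid is integer, both extensions can be chosen with ranks in
$\frac12\mathbb Z$.
\end{theorem}
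\begin{proof}
By Proposition \ref{prop:lift} we may assume that the polymatroid is
critical. If it has a non-principal modular cut, use Proposition
\ref{prop:cut}. Otherwise Lemma \ref{lemma:skew} gives a skew configuration,
whose unit $\gamma$ is a difference of two ranks. Apply Lemma \ref{lemma:ext}
with $\gamma_1=\gamma_2=\gamma/2$, $\gamma_3=0$ and $\lambda=1$.
\end{proof}

By Claim \ref{claim:six}, $\frac12\mathbb Z$ cannot be replaced by
$\mathbb Z$, even if both extensions may be arbitrarily large.

\subsection{Polymatroids on at most six elements}

\begin{theorem}\label{thm:six}
Let $\M$ be a polymatroid on at most six elements which has a non-modular
pair of flats.
\begin{itemize}
\item[\upshape(i)] All modular cuts of $\M$ are principal if and only if $\M$
is isomorphic to $\gamma\Six$ for some $\gamma>0$.
\item[\upshape(ii)] If $\M$ is integer, then it is integer-sticky if and only
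if it is isomorphic to $\Six$.
\end{itemize}
\end{theorem}
\begin{proof}
Both ``if'' parts follow from Claim \ref{claim:six}, as scaling does not
change the modular cuts.

(i) Suppose all modular cuts are principal, and let $\M/t$ be critical. By
Lemma \ref{lemma:skew} it has a skew configuration, with unit $\gamma$, say.
Viewed as subsets of $M$, its six lines properly contain $t$, and any two of
them intersect in $t$. Hence $|M|\ge|t|+6$. It follows that $t=\emptyset$,
$|M|=6$, and the lines are the singletons of $M$. So every element of $K$ is
a meet of lines.

Two distinct lines meet in $o$ or in an atom. The configuration determines
all these meets except that of $q\vee r'$ and $q'\vee r$. Suppose the latter
is an atom $x$. Then $d(x)=\gamma$, since $x=q$ or $x\vee q=q\vee r'$. So
$s(p,x)\le2\gamma<\sigma$, and $p\vee x\ne\top$ by \eqref{eq:small}. Thus
$p\vee x$ is below a line, which must be $p\vee q$ or $p\vee r$. But each of
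these meets $q\vee r'$ and $q'\vee r$ in two different atoms, a
contradiction.

Therefore $K$ is the lattice of $\Six$, with dimensions $0$, $\gamma$,
$2\gamma$ and $W\ge4\gamma$. If $W>4\gamma$, then $K\setminus\{\top\}$ is a
non-principal modular cut. So $W=4\gamma$, and $\M$ is isomorphic to
$\gamma\Six$.

(ii) If $\M$ is integer-sticky, then by Proposition \ref{prop:cut} and part
(i) it is isomorphic to $\gamma\Six$, where $\gamma=3\gamma-2\gamma$ is an
integer. This polymatroid is critical, and has a skew configuration with unit
$\gamma$ and $W=4\gamma$. Suppose $\gamma\ge2$. Apply Lemma \ref{lemma:ext}
with $\gamma_1=\gamma_2=\lfloor\gamma/2\rfloor$,
$\gamma_3=\gamma-2\gamma_1$ and $\lambda=2/\gamma$. It gives two integer
extensions without an amalgam. Hence $\gamma=1$.
\end{proof}

Part (i) contains the five-element theorem of \cite{five}. Adding loops to
$\Six$ does not change its lattice or its rank. Consequently $(*)$ holds for
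all polymatroids on $n$ elements exactly when $n\le5$, and the same is true
of the sticky conjecture in the class of integer polymatroids.

\end{document}
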